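# Stable Principal Component Pursuit Is P-Complete to Approximate Within a Polynomial Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fully parallel splitting methods for stable principal component pursuit (SPCP) spread each iteration over many processors. We study whether the number of iterations can also be kept small. We prove that, for an absolute constant $c>0$, approximating the optimal value for a $p\times p$ matrix within the factor $p^c$ is P-complete under logarithmic-space reductions. This holds for fully observed integer matrices, the standard weight $\tau=1/\sqrt p$, and the noiseless, constrained and penalized models with noise parameters at most $p$. Hence, unless $\mathrm P=\mathrm{NC}$, no method whose iterations are in NC reaches this accuracy on all inputs in polylogarithmically many iterations. Even $p^{o(1)}$ iterations would give every problem in P a parallel algorithm with subpolynomial time. The result concerns worst-case inputs, and the constant $c$ is small.

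## 1. Introduction

A standard way to separate a matrix $D\in\mathbb R^{p\times p}$ into a low-rank part and a sparse part is principal component pursuit [1, 2]:

$$\min_{L,S}\ \|L\|_*+\tau\|S\|_1\quad\text{s.t.}\quad L+S=D. \tag{1}$$

Here $\|\cdot\|_*$ is the nuclear norm, $\|\cdot\|_1$ is the entrywise $\ell_1$-norm, and the usual weight is $\tau=1/\sqrt p$. If the data are noisy and are observed on an index set $\Omega$, one solves the SPCP problem [3, 4]

$$\min_{L,S}\ \|L\|_*+\tau\|S\|_1\quad\text{s.t.}\quad \|P_\Omega(D-L-S)\|_F\le\delta, \tag{2}$$

where $P_\Omega$ sets the unobserved entries to zero, or its penalized form

$$\min_{L,S}\ \|L\|_*+\tau\|S\|_1+\frac1{2\mu}\|P_\Omega(D-L-S)\|_F^2. \tag{3}$$

Much work has gone into parallel methods for such problems. He et al. [5] and Deng et al. [6] developed splitting methods that update all blocks simultaneously. Sun et al. [7] proposed the proximal fully parallel splitting method (PFPSM) for (3). It uses proximal terms, a relaxation factor and a dynamic step size to lower the iteration count, and they asked for the best relaxation factor. Behind this lies a broader question: how few rounds can any parallel method use? For incoherent low-rank matrices with sufficiently sparse corruptions, rapidly convergent recovery methods are known [8]. For general data, the standard complexity bounds allow polynomial growth with $p$, even at fixed relative accuracy.

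Classical parallel complexity does not decide this question. Linear programming is P-hard [9], even when the objective is approximated [10], and so is exact positive linear programming [11]. These results rely on exact constraints or exact optimality. The value of (1), in contrast, is a norm of $D$ and is insensitive to small perturbations. Several classes with such stability do have efficient parallel approximation schemes, including positive linear and semidefinite programs [12, 13] and the basic semidefinite relaxations of constraint satisfaction problems [14]. Oracle lower bounds such as [15] do not apply to algorithms that can read $D$.

In this paper, we show that approximating any of (1)–(3) within a factor $p^c$ is P-complete, already when all entries are observed, $\tau=1/\sqrt p$ and $\delta,\mu\le p$ (Theorem 11). The result makes no assumption on the form of the algorithm. The main difficulty is that (1) has no constraint matrix in which to encode a computation. We first build a hard $\ell_1$-minimization problem. We then replace its linear constraints by a pattern of missing entries, and finally make those entries observed but almost free of charge.

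Several ingredients are borrowed. Propagating correctness through an encoded computation is an idea from [16, 17]. Our folding map is the basic step of the sum-check protocol [18]. Linear hashing with logarithmic seeds is classical [19], but we need a stronger property (Lemma 7). The masked test in Section 3.4 is in the spirit of zero-knowledge proofs from secret sharing [20]. Lemma 2 is the Chudnovsky construction [21], and Lemma 3(i) is due to Valiant [22] and Ishai and Kushilevitz [23].

Section 2 collects notation and auxiliary facts. Section 3 gives the reduction. Section 4 applies it to splitting methods, and Section 5 concludes.

## 2. Preliminaries

We write $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_\infty$ for the largest absolute entry. A real function $z$ on a finite set is regarded as a signed measure, and its image under a map $\pi$ is $(\pi_*z)(y)=\sum_{\pi(x)=y}z(x)$. All finite fields have characteristic two, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. If $f$ is a real function on a finite $\mathbb F_2$-space $\Gamma$, the symmetric matrix $(f(\alpha+\beta))_{\alpha,\beta\in\Gamma}$ has eigenvalues $\sum_\gamma f(\gamma)\chi(\gamma)$, where $\chi$ runs over the characters of $\Gamma$.

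The class NC consists of the problems solvable in polylogarithmic time with polynomially many processors [24]. Fix a P-complete language $\mathcal L$. Its input is denoted by $\sigma$, and the length $\nu$ of $\sigma$ is assumed to be large. We use two standard facts.

**(F1)** Membership in $\mathcal L$ is decided by circuits with gates $0,\dots,N-1$, where $\nu<N=2^m\le\nu^{O(1)}$ and $m$ is even. The first $\nu$ gates hold $\sigma$, each other gate is the NAND of two earlier gates, and the last gate is the output. The wiring is computable from $\nu$ in space $O(\log\nu)$ [24].

**(F2)** A computation from $\nu$ in space $O(\log\nu)$ can be simulated in time $\nu^{O(1)}$ by a finite control with a fixed number of counters, using increments, decrements and zero tests [25].

**Lemma 1.** *Let all entries be observed, $0\le\delta\le p$ and $0<\mu\le p$. If $\|Y\|_2\le1$ and $\|Y\|_\infty\le\tau$, then each optimal value of (1)–(3) lies between $\langle Y,D\rangle-p^2$ and the optimal value of (1).*

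*Proof.* The upper bound is clear. With $R=D-L-S$,

$$\|L\|_*+\tau\|S\|_1\ge\langle Y,L+S\rangle\ge\langle Y,D\rangle-\sqrt p\,\|R\|_F .$$

The loss is at most $\delta\sqrt p$ in (2), and at most $\mu p/2$ in (3) after adding the penalty. ∎

Vectors over a finite field are multiplied coordinatewise. For a subspace $V$ containing the all-ones vector $\mathbf 1$, let $V^j$ be the span of all products of $j$ elements of $V$. Thus $V\subseteq V^2\subseteq\cdots$.

**Lemma 2.** *Let $F=\mathbb F_{2^{14}}$. Given a large integer $q_0$, one can construct in space $O(\log q_0)$ a field $\mathbb F_q\supseteq F$ with $q_0\le q\le q_0^{O(1)}$, a subspace $V\subseteq F^{n_0}$ with $\mathbf 1\in V$ and $n_0=O(\log q)$, and an $F$-linear map $\phi:F^{n_0}\to\mathbb F_q$. The map $\phi$ is bijective on $V$, $\phi(\mathbf 1)=1$, and*

$$\phi(uv)=\phi(u)\phi(v)\qquad(u\in V^i,\ v\in V^j,\ i+j\le24). \tag{4}$$

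*Proof.* We first prove existence for an extension $F'$ of $F$ of any large degree $d'$. The $i$th function field of the Garcia–Stichtenoth tower over $F$ has genus $g\le128^i$ and at least $127\cdot128^i$ rational places [26]. Take the least $i$ with $128^i\ge d'$. A place of degree $d'$ exists whenever $2g+1\le|F|^{(d'-1)/2}(|F|^{1/2}-1)$ [27, Corollary 5.2.10], and this holds for large $d'$.

Let $P$ be a rational place and $d=d'+2g$. By Riemann–Roch, the space $L(dP)$ maps onto the residue field $F'$ of the place of degree $d'$. Choose a subspace containing $1$ that maps bijectively. Since $24d+2\le127\cdot128^i$, we can evaluate at $24d+1$ rational places other than $P$, and this evaluation is injective on $L(24dP)$. The evaluation vectors and the residue map, extended linearly, give $V$ and $\phi$ for $F'$ with length $O(d')$.

Now let $\mathbb F_q$ have degree $d''$ over $F'$, where $d'=\lceil\log_2(24d'')\rceil$ and $d''$ is least such that $q\ge q_0$. Write its elements as polynomials of degree less than $d''$ in a generator over $F'$. Evaluate them at $24d''$ points of $F'$, and encode each value as above. Decoding the values and interpolating gives $\phi$. The construction for $F'$ can be found by exhaustive search in space $O(d'^2)=o(\log q)$. ∎

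**Lemma 3.** *(i) For every $P:\mathbb F_2^r\to\{0,1\}$, there is a square matrix $M(x)$ over $\mathbb F_2$, with entries affine in $x$ and size bounded in terms of $r$, whose corank is $1-P(x)$.*

*(ii) There are real orthogonal symmetric matrices $U_M$ of order $4^d$, for $M\in\mathbb F_2^{d\times d}$, such that $U_{M+M'}=U_MU_{M'}$. Every row of $U_M$ has exactly $4^{\operatorname{rank}M}$ nonzero entries, each of modulus $2^{-\operatorname{rank}M}$.*

*Proof.* (i) Write $P$ as a sum of monomials. Form an acyclic graph on ordered vertices $0,\dots,d$ with one path from $0$ to $d$ for each monomial, the paths being internally disjoint. Label the edges of each path by the factors of its monomial, and let $A$ be the weighted adjacency matrix. Delete the first column and last row of $I+A$. The resulting matrix has a unitriangular submatrix of order $d-1$, and its determinant is $((I+A)^{-1})_{0d}=P(x)$.

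(ii) Conjugate the diagonal matrix with entries $(-1)^{x^\top My}$, $x,y\in\mathbb F_2^d$, by the orthogonal Walsh–Hadamard matrix. The entries of the result have the form

$$\mathbb E_{x,y}(-1)^{x^\top My+a\cdot x+b\cdot y}=\mathbb E_y\,\mathbf 1[My=a](-1)^{b\cdot y}.$$

This is $0$ or $\pm2^{-\operatorname{rank}M}$. Orthogonality gives the number of nonzero entries. ∎

## 3. The Reduction to Stable Principal Component Pursuit

### 3.1. Linear Sketches

We first construct a linear hash with a logarithmic seed for which every collision determines many seed bits in a simple way.

A *cell* is a block of $\kappa$ bits, where the constant $\kappa$ is fixed in Lemma 7. A *sketch* of seed length $w$ is a family of $\mathbb F_2$-linear maps $H_\rho$ indexed by strings $\rho$ of $w$ cells. Inputs are padded with zeros when necessary. A *probe* of length $j$ is a list of $j\kappa$ linear forms. Its answer on an input $\Delta$ is the position of the first form that does not vanish at $\Delta$, or "none".

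**Definition 4.** A sketch has *strength* $k$ if, for every input position $a$, there is a decision tree of probes, called its *search*, with the following properties.

1. The forms may depend on $\rho$, but the shape of the tree and the probe lengths do not. The lengths on each path sum to at most $w$.
2. Each leaf is *good* or *bad*. A good leaf names an output position $a'$. A bad leaf names a set $J$ of at least $k$ seed cells, a function $R$, and a family of linear maps $T_\rho$ with at most $2w$ output cells. The map $T_\rho$ depends only on the cells of $\rho$ outside $J$.
3. Suppose $\Delta_a=1$. If $(\rho,\Delta)$ leads to a good leaf, then $(H_\rho\Delta)_{a'}=1$. If it leads to a bad leaf, then $\rho_J=R(T_\rho\Delta)$.

A probe of length $j$ has $j\kappa+1\le(\kappa+1)^j$ answers. Hence a search has at most $(\kappa+1)^w$ leaves.

**Lemma 5.** *(i) For all $n$ and $w$, there is a sketch on $n$ cells, called a fold, with seed length $w$, strength $w$ and $w\lceil n/(2w)\rceil$ output cells.*

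*(ii) The composition of two sketches of strength $k$, with disjoint seeds, has strength $k$.*

*(iii) Let $H^1,\dots,H^l$ be composable sketches with seed lengths $w_j$ and strengths $\gamma w_j$, and let $H^l$ have $n'$ output cells. For every $W\ge\sum w_j$, there is a sketch on the domain of $H^1$ with seed length $W$, strength $\gamma(W-\sum w_j)$ and at most $\binom Wl n'$ output cells.*

*(iv) A sketch with seed length $w$, strength $k\le w/2$ and $n'$ output cells yields a sketch on the same domain with seed length $2w$, strength $2k$ and at most $3n'/2+w$ output cells.*

*Proof.* (i) Regard blocks of $w$ cells as field elements. Group the input into pairs $(A,B)$ of blocks and replace each pair by $A+\rho B$. The search probes $A+\rho B$ for the pair containing position $a$. If the answer is "none", then $B\ne0$, since $(A,B)\neq0$, and $\rho=A/B$. Take $T_\rho\Delta=(A,B)$.

(ii) Run the first search. If it ends at a good leaf, run the second from the position that it names.

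(iii) For every choice of disjoint intervals $I_1<\dots<I_l$ of seed cells with $|I_j|=w_j$, output

$$H^l_{\rho_{I_l}}\cdots H^1_{\rho_{I_1}}\Delta .$$

The search reads the seed from left to right. At stage $j$ it knows a nonzero position of the image of $\Delta$ under the $j-1$ sketches accepted so far. It runs the search of $H^j$ on that image with the next $w_j$ cells. At a good leaf it accepts the interval and moves to the next stage. At a bad leaf it discards the interval and repeats stage $j$.

The search ends at a good leaf when stage $l$ is accepted. It ends at a bad leaf as soon as more than $W-\sum w_j$ cells have been discarded. Until one of these events occurs, enough cells remain. At a bad leaf, let $J$ be the union of the sets named in the discarded attempts, and stack their maps. Each such map depends only on accepted intervals and on the cells of its own interval outside $J$, as required.

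(iv) Use the sketch

$$\Delta\longmapsto\big(\operatorname{fold}_{\rho'}(H_\rho\Delta),\ H_{\rho'}\Delta\big).$$

Run the search of $H_\rho$. If its leaf is good, run the search of the fold. A bad leaf there determines all $w\ge2k$ cells of $\rho'$ by a map that depends only on $\rho$. If the first leaf is bad, run the search of $H_{\rho'}$ instead. If that leaf is also bad, combine the two bad leaves, which involve disjoint seeds. Every path has total length at most $2w$. ∎

**Lemma 6.** *For large $m$, there is a sketch on $2^m$ cells with strength $m/42$ whose seed and output have at most $c_0m$ cells. The constant $c_0$ does not depend on $\kappa$. For fixed $\kappa$, the sketch and its searches are computable in space $O(m)$.*

*Proof.* Let $m'\ge30$ and $k=\lceil m'/20\rceil$. Apply Lemma 5(iii) to $m'$ folds of seed length one, with $W=m'+k\le21k$. This gives a sketch on $2^{m'}$ cells with strength $W/21$ and at most

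$$\binom Wk\le(21e)^k\le2^{m'/2}$$

output cells. Take these sketches for $m'=m,\lceil m/2\rceil,\dots$, stopping when $m'<30$. Apply Lemma 5(iii) to them, with $W$ equal to twice their total seed length. We obtain a sketch $G_m$ with seed length $m\le W=O(m)$, strength $W/42$ and at most $2^{m_1}$ output cells, where $m_1=\Theta(\log^2m)$.

The sketch $G_{m_1}$ has seed length $O(\log^2m)$ and $n_1=m^{o(1)}$ output cells. Apply Lemma 5(iv) to it repeatedly, until the seed length $w$ lies in $[m,2m)$. By induction, after $j$ applications the strength is $w/42$ and the output has at most $(3/2)^jn_1+2w$ cells. At the end $2^j\le2m$, so this is $O(m)$. Compose the result with $G_m$.

For the space bound, a seed and a leaf each take $O(m)$ bits. Every form in a search is a row of a product of the matrices just described. Through a chain of folds of seed length one, the coefficient of a cell is a product of seed cells and is computed directly. The logarithms of all other intermediate dimensions sum to $O(m)$, so an entry of the product is obtained by summing over $O(m)$-bit index sequences. The fields used have $2^{O(m)}$ elements and can be constructed by exhaustive search. ∎

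Restrict this sketch to $\mathbb F_2^N$, $N=2^m$, and put $K(\Delta)=\Pr_\rho[H_\rho\Delta=0]$. Call a function on $\mathbb F_2^N$ *explicit* if it is a combination of $N^{O(1)}$ characters that can be listed in space $O(\log N)$, with dyadic coefficients of $O(\log N)$ bits.

**Lemma 7.** *For a suitable constant $\kappa$ and each position $a$, there are $N^{O(1)}$ explicit functions $f_{a,i}$ such that*

$$\sum_i|f_{a,i}(s)|\le N^{-3}\qquad(s\in\mathbb F_2^N). \tag{5}$$

*Moreover, for every $s^*\in\mathbb F_2^N$ there are signs $\psi_i$ such that*

$$K(s+s^*)\,\mathbf 1[s_a\ne s_a^*]=\sum_i\psi_if_{a,i}(s)\qquad(s\in\mathbb F_2^N). \tag{6}$$

*Proof.* Put $\Delta=s+s^*$. If $\Delta_a=1$ and $H_\rho\Delta=0$, the search reaches exactly one leaf, and that leaf is bad.

Fix a bad leaf with data $J,R,T$, and write $\rho=(\alpha,\rho')$ with $\alpha=\rho_J$. The conditions that $\Delta_a=1$, that $H_\rho\Delta=0$ and that this leaf is reached form a linear system $E_{\alpha,\rho'}\Delta=e$. It has $O(m)$ equations, and $e$ depends only on the leaf. Its solutions satisfy $\alpha=R(T_{\rho'}\Delta)$.

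Let $b$ be the number of bits in the pair $(\alpha,e)$. For each $\rho'$, each string $x$ in the target space of $T_{\rho'}$ and each $\omega\in\mathbb F_2^b$, define

$$f(s)=2^{-\kappa w-b}\,\mathbf 1[T_{\rho'}s=x]\sum_\alpha(-1)^{\omega\cdot(\alpha,\,E_{\alpha,\rho'}s)} .$$

These functions, over all bad leaves, are the $f_{a,i}$. They are explicit.

As a function of $\omega$, the last sum consists of $2^{\kappa|J|}$ distinct characters, so its mean absolute value is at most $2^{\kappa|J|/2}$. One leaf therefore contributes at most $2^{-\kappa|J|/2}$ to (5). The total is at most

$$(\kappa+1)^{c_0m}\,2^{-\kappa m/84},$$

which is at most $N^{-3}$ for a large constant $\kappa$.

Given $s^*$, put $\alpha^*=R(x+T_{\rho'}s^*)$ and assign to $f$ the sign

$$\psi=(-1)^{\omega\cdot(\alpha^*,\,E_{\alpha^*,\rho'}s^*+e)} .$$

Summing $\psi f(s)$ over $x$ and $\omega$ gives $2^{-\kappa w}\mathbf 1[E_{\alpha^*,\rho'}\Delta=e]$, where now $\alpha^*=R(T_{\rho'}\Delta)$. No other $\alpha$ can satisfy the system, so this equals $2^{-\kappa w}\sum_\alpha\mathbf 1[E_{\alpha,\rho'}\Delta=e]$. Summing over $\rho'$ and the bad leaves proves (6). ∎

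### 3.2. A Linear System with a Large Gap

**Lemma 8.** *One can compute in logarithmic space an integer matrix $A$, which depends only on $\nu$, and an integer vector $b$. Their dimensions and entries are at most $N^{O(1)}$, and the following hold.*

*(i) If $\sigma\in\mathcal L$, then $Au=b$ for some $u$ with $\|u\|_1\le1/N$.*

*(ii) If $\sigma\notin\mathcal L$, then some $\lambda$ satisfies $\|\lambda\|_\infty\le1$, $\|A^\top\lambda\|_\infty\le1$ and $\langle\lambda,b\rangle=1$.*

*Proof.* Regard $s\in\mathbb F_2^N$ as an assignment to the gates in (F1), and let $s^*$ be the correct assignment for $\sigma$. Let $P_t$ set the coordinates $t,\dots,N-1$ to zero, and put $I_{t,\rho,y}(s)=\mathbf 1[H_\rho P_ts=y]$.

We form two lists of explicit functions, allowing repetitions. For every gate $t\ge\nu$, with predecessors $a$ and $a'$, and for $t'\in\{t,t+1\}$:

- the list $\mathcal F$ receives all $f_{a,i}(P_{t'}s)$ and all $\mathbf 1[s_a=j]f_{a',i}(P_{t'}s)$, $j\in\{0,1\}$;
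- the list $\mathcal G$ receives every product of an $I_{t',\rho,y}$ with the indicator of an assignment to $(s_a,s_{a'},s_t)$ that violates gate $t$.

We also put all $f_{N-1,i}$ in $\mathcal F$ and all $I_{N,\rho,y}\,\mathbf 1[s_{N-1}=0]$ in $\mathcal G$. Neither list depends on $\sigma$.

Introduce an unknown $u_\chi$ for each distinct character in the expansions of these functions and of the $I_{\nu,\rho,y}$. Let $B$ be $2N$ times the number of these characters. For $f=\sum\hat f(\chi)\chi$, put $\mathcal E f=B\sum\hat f(\chi)u_\chi$. Add an unknown $u_f$ for each $f\in\mathcal F$, and impose

$$\mathcal E I_{\nu,\rho,y}=I_{\nu,\rho,y}(s^*),\qquad \mathcal E g=0\ \ (g\in\mathcal G),\qquad u_f-\mathcal E f=0\ \ (f\in\mathcal F). \tag{7}$$

The right-hand side involves only the input bits of $s^*$.

If $\sigma\in\mathcal L$, take $u_\chi=\chi(s^*)/B$ and $u_f=f(s^*)$. This solves (7), and (5) gives

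$$\|u\|_1\le\frac1{2N}+(4N+1)N^{-3}\le\frac1N .$$

Suppose $\sigma\notin\mathcal L$, and put

$$K_t(s)=K(P_t(s+s^*))=\mathbb E_\rho\, I_{t,\rho,H_\rho P_ts^*}(s).$$

We decompose $K_\nu=\sum_{t=\nu}^{N-1}(K_t-K_{t+1})+K_N$. The difference $K_t-K_{t+1}$ vanishes when $s_t=s^*_t$. It is therefore unchanged when multiplied by

$$\mathbf 1[s_a\ne s_a^*]+\mathbf 1[s_a=s_a^*]\,\mathbf 1[s_{a'}\ne s_{a'}^*]+\mathbf 1[s_a=s_a^*,\ s_{a'}=s_{a'}^*,\ s_t\ne s_t^*].$$

By (6), the first two terms give combinations of members of $\mathcal F$. The third is the indicator of a violating assignment and gives members of $\mathcal G$. Since $s^*_{N-1}=0$, the function $K_N$ splits in the same way according to the value of $s_{N-1}$. Thus

$$K_\nu=\sum_{f\in\mathcal F}\psi_ff+\sum_{g\in\mathcal G}\psi_gg,\qquad|\psi_f|,|\psi_g|\le1 .$$

Multiply the three groups of equations in (7) by the coefficients of $K_\nu$ in the $I_{\nu,\rho,y}$, by $-\psi_g$ and by $\psi_f$, respectively. Their sum is $\sum\psi_fu_f=K_\nu(s^*)=1$, which proves (ii).

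Finally, multiply (7) by a power of two to clear denominators. This only decreases $\|\lambda\|_\infty$. ∎

### 3.3. Three Marginals on a Quadratic Variety

Because $A$ is generated by a fixed machine, we can replace it by a bounded number of algebraic relations.

**Lemma 9.** *There are constants $k,k'$ and disjoint sets $I_1,I_2,I_3\subseteq\{1,\dots,k\}$, with coordinate projections $\pi_1,\pi_2,\pi_3$, for which the following holds. In logarithmic space one can construct:*

- *a field $\mathbb F_q$ as in Lemma 2, with $N\le q\le N^{O(1)}$;*
- *a map $Q:\mathbb F_q^k\to\mathbb F_q^{k'}$ of degree at most two, with zero set $\mathcal X$;*
- *integer measures $b_j$ on $\mathbb F_q^{I_j}$ of total mass zero and norm $N^{O(1)}$.*

*(i) If $\sigma\in\mathcal L$, some measure $z$ on $\mathcal X$ has $(\pi_j)_*z=b_j$ for all $j$ and $\|z\|_1\le q/N$.*

*(ii) If $\sigma\notin\mathcal L$, there are functions $\lambda_j$ such that*

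$$\|\lambda_j\|_\infty\le q,\qquad\sum_j\langle\lambda_j,b_j\rangle=1,\qquad\Big|\sum_j\lambda_j(\pi_jx)\Big|\le\frac2q\quad(x\in\mathcal X). \tag{8}$$

*Proof.* By (F2), a counter machine started with $\nu$ in one counter can announce a list of signed unit entries whose sum is $A$. An announcement is a visit to a designated control state while two fixed counters hold the row and the column. Let the control record the parity of time. Insert idle steps so that positive entries are announced at even times and negative entries at odd times. After the last entry, the machine idles forever.

Choose $q\ge N$ so that the even number $t_*=q-2$ exceeds the running time, all counter values and the dimensions of $A$. Let $\theta$ generate $\mathbb F_q^\times$, and store a counter value $r$ as $\theta^r$. Increments and decrements become multiplications by $\theta^{\pm1}$, and zero tests become comparisons with $1$. These rules make sense for arbitrary counter contents in $\mathbb F_q$.

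A *state* consists of a tag $i\in\mathbb F_q$, a clock $\theta^t$ with $0\le t\le t_*$, a control state and arbitrary counter contents. When $t=0$, the control and the counters must have their initial values. A state is even or odd according to its control. A *step* is a state with $t<t_*$ together with its successor, which has the same tag. The step *emits* the content of its row counter if its control is announcing and its column counter equals $i$.

Attach three blocks of coordinates to each step: its even state, its odd state and its emitted element. In these blocks, record a state with $t\in\{0,t_*\}$, or a missing emission, as zero. They are the blocks $I_1,I_2,I_3$.

The steps with their blocks are defined by a Boolean combination of a bounded number of polynomial equations of bounded degree. The equations $e=xy$ and $x(1-e)=0$, with an auxiliary variable $y$, force $e=\mathbf 1[x\ne0]$. Adding a bounded number of auxiliary coordinates therefore gives a quadratic system $Q=0$ whose solutions project onto the steps.

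Let $b_1=b_2=0$. Let $b_3$ have mass $b_r$ at $\theta^r$ for each row $r$ of $A$, and mass $-\sum_rb_r$ at $0$.

(i) Take $u$ from Lemma 8. For each column $l$, give weight $(-1)^tu_l$ to step $t$ of the actual run with tag $\theta^l$. Consecutive steps cancel in the first two marginals. The first and last steps cancel at zero, because $t_*$ is even. The third marginal has mass $(Au)_r$ at $\theta^r$ and total mass zero, so it is $b_3$. The norm is $t_*\|u\|_1\le q/N$.

(ii) Take $\lambda$ from Lemma 8. Put $\lambda_3(\theta^r)=\lambda_r$ for rows $r$ and $c(\theta^l)=(A^\top\lambda)_l$ for columns $l$, and extend both by zero. For any state $X$ with tag $i$ and clock $\theta^t$, run the machine from $X$ until time $t_*$ and define

$$G(X)=\sum\pm\lambda_3(\text{emitted element})-\frac{t_*-t}{t_*}\,c(i).$$

The sign is positive for steps leaving even states. Then $|G|\le q$, and $G=0$ when $t\in\{0,t_*\}$. Put $\lambda_1=-G$ and $\lambda_2=G$, extended by zero. On every step, whether or not it belongs to an actual run, $\sum_j\lambda_j(\pi_jx)=\pm c(i)/t_*$. This gives (8). ∎

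### 3.4. A Matrix Completion Problem

The next lemma removes the restriction to $\mathcal X$. The pattern of observed entries that it produces is a conjunction of tests of constant size, which is essential in Section 3.5.

**Lemma 10.** *In logarithmic space one can construct an $\mathbb F_2$-space $\Gamma$ of order $n$, with $N\le n\le N^{O(1)}$, a set $\Sigma\subseteq\Gamma$, and a matrix $C$ supported on*

$$\Omega_0=\{(\alpha,\beta)\in\Gamma^2:\alpha+\beta\in\Sigma\}.$$

*The entries of $C$ are dyadic with $O(\log N)$ bits. The set $\Sigma$ is defined by the conjunction of $\Theta(\log N)$ predicates, each depending on $O(1)$ linear forms on $\Gamma$. With $a=nq/N$, the following hold.*

*(i) If $\sigma\in\mathcal L$, some matrix $L$ agrees with $C$ on $\Omega_0$ and has $\|L\|_*\le a$.*

*(ii) If $\sigma\notin\mathcal L$, some $Y$ supported on $\Omega_0$ has $\|Y\|_2\le1$ and $\langle Y,C\rangle=aN/48$.*

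*Proof.* Take $V$ and $\phi$ from Lemma 2, and write $\bar v=\phi(v)$. Put $\chi(x)=(-1)^{\operatorname{Tr}x}$ and $\mathcal H=\{h\in V:\operatorname{Tr}\bar h=1\}$. Then $|\mathcal H|=q/2$ and $0\notin\mathcal H$.

*Step 1 (the instance).* The elements of $\Gamma$ are the pairs $(\boldsymbol\xi,h)$, where $h=(h_1,h_2)\in V\times V$ and

$$\boldsymbol\xi=\big(\xi,(\xi^{l1},\xi^{l2},\xi^{l3})_{l=1,2}\big).$$

The blocks $\xi,\xi^{l1}$ have $k$ components and the blocks $\xi^{l2},\xi^{l3}$ have $k'$ components, all in $V^6$. Put

$$Z_i=h_1h_2\xi_i+h_2\xi_i^{11}+h_1\xi_i^{21}\in V^8 .$$

Let $\Sigma$ be defined by

$$h_l\in\mathcal H,\quad\xi^{l3}=h_l\xi^{l2}\quad(l=1,2),\qquad Z_{i_1}Z_{i_2}Z_{i_3}=0\quad\text{whenever } i_j\notin I_j\text{ for all }j. \tag{9}$$

Apart from two trace conditions, (9) is one predicate of constant size for each of the $n_0$ coordinates.

For a point of $\Sigma$, define vectors over $\mathbb F_q$ by

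$$\eta^l=\bar\xi^{l1}/\bar h_l,\qquad\vartheta^l=\bar\xi^{l2}/\bar h_l,\qquad\zeta=\bar\xi+\eta^1+\eta^2 .$$

By (4), $\bar Z_i=\bar h_1\bar h_2\zeta_i$. Applying $\phi$ to (9) shows that $\zeta$ is supported on some $I_j$. Set

$$d(\boldsymbol\xi,h)=\Big(\sum_xb_j(x)\chi(\pi_j\zeta\cdot x)\Big)\prod_{l=1}^2\mathbb E_{y\in\mathbb F_q^k}\,\chi\big(\eta^l\cdot y+\vartheta^l\cdot Q(y)\big). \tag{10}$$

The index $j$ is ambiguous only when $\zeta=0$, and then (10) vanishes for every $j$. Put $C_{\alpha\beta}=d(\alpha+\beta)$ on $\Omega_0$.

*Step 2 (proof of (i)).* Take $z$ from Lemma 9. For $x\in\mathcal X$, choose $x^{11},x^{21}\in\mathbb F_q^k$ independently and uniformly. Define $x^{l2},x^{l3}$ by the polynomial identity

$$Q(x+tx^{l1})=tx^{l2}+t^2x^{l3}.$$

Let $\boldsymbol x$ be the tuple of all these blocks, and put

$$f(\boldsymbol\xi,h)=\sum_xz(x)\,\mathbb E\,\chi(\bar{\boldsymbol\xi}\cdot\boldsymbol x).$$

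On $\Sigma$,

$$\bar{\boldsymbol\xi}\cdot\boldsymbol x=\zeta\cdot x+\sum_l\big(\eta^l\cdot y^l+\vartheta^l\cdot Q(y^l)\big),\qquad y^l=x+\bar h_lx^{l1}.$$

For each $x$, the vectors $y^l$ are independent and uniform. Hence $f=d$ on $\Sigma$. The function $f$ is a combination of characters of $\Gamma$ with total weight at most $\|z\|_1$. Thus $L=(f(\alpha+\beta))$ has nuclear norm at most $n\|z\|_1\le a$.

*Step 3 (a test for membership in $\mathcal X$).* Let $M_j$ be the $\mathbb F_2$-dual of $V^j$. We restrict functionals to smaller spaces without comment. For $g\in V^i$ and $x\in M_j$ with $j>i$, define $gx\in M_{j-i}$ by $(gx)(v)=x(gv)$. For $y\in\mathbb F_q$, put $\iota(y)(v)=\operatorname{Tr}(y\bar v)$. The map $\iota$ is injective into each $M_j$, and $g\,\iota(y)=\iota(\bar gy)$ by (4).

Say that $x\in M_4$ has *value* $y$ if $gx=\iota(\bar gy)$ in $M_3$ for some nonzero $g\in V$. The value is unique: if $g'$ gives the value $y'$, then $gg'x=\iota(\bar g\bar g'y)=\iota(\bar g\bar g'y')$ in $M_2$. These notions apply componentwise to blocks.

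Now let $\boldsymbol x=(x,(x^{l1},x^{l2},x^{l3})_l)$ have arbitrary components in $M_6$. Say that *test $l$ passes at* $g\in\mathcal H$ if, for some $y\in\mathbb F_q^k$,

$$x+gx^{l1}=\iota(y),\qquad gx^{l2}+g^2x^{l3}=\iota(Q(y))\qquad\text{in }M_4. \tag{11}$$

We claim that if one test passes at three distinct points $g_1,g_2,g_3$, then $x$ has a value in $\mathcal X$.

Let $y_1,y_2,y_3$ be the corresponding vectors. First,

$$(g_1+g_2)x=\iota(\bar g_2y_1+\bar g_1y_2),$$

so $x$ has a value $x_0$. Next, multiply the first equation in (11) at $g_1$ by $g_2+g_3$ and sum cyclically. The left side vanishes, so $\sum_{\rm cyc}(\bar g_2+\bar g_3)y_1=0$. Hence $y_i=x_0+\bar g_ix_1$ for one vector $x_1$ and $i=1,2,3$.

Finally, in characteristic two,

$$\sum_{\rm cyc}g_2g_3(g_2+g_3)\,g_1^{\,e}=\begin{cases}(g_1+g_2)(g_2+g_3)(g_3+g_1),&e=0,\\0,&e=1,2.\end{cases}$$

Apply these weights to the second equation in (11). The resulting identity in $M_1$ gives

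$$0=\sum_{\rm cyc}\bar g_2\bar g_3(\bar g_2+\bar g_3)\,Q(x_0+\bar g_1x_1)=(\bar g_1+\bar g_2)(\bar g_2+\bar g_3)(\bar g_3+\bar g_1)\,Q(x_0).$$

Thus $Q(x_0)=0$, which proves the claim.

*Step 4 (proof of (ii)).* Let $\Lambda_j(x)$ be $\lambda_j$ evaluated at the value of $\pi_jx$, or zero if that block has no value. For $h\in\mathcal H^2$, put

$$\Phi_h(\boldsymbol x)=\sum_{j=1}^3\Lambda_j(x)\cdot\mathbf 1[\text{test }l\text{ passes at }h_l\text{ for }l=1,2].$$

If $x$ has a value in $\mathcal X$, then $|\Phi_h(\boldsymbol x)|\le2/q$ by (8). Otherwise each test passes at no more than two points of $\mathcal H$. In all cases,

$$\mathbb E_{h\in\mathcal H^2}|\Phi_h(\boldsymbol x)|\le\max\{2/q,\ 3q(4/q)^2\}=48/q. \tag{12}$$

Expand $\Phi_h(\boldsymbol x)=\sum_{\boldsymbol\xi}\hat\Phi_h(\boldsymbol\xi)(-1)^{\boldsymbol x(\boldsymbol\xi)}$. Its $j$th summand is a function of $\pi_jx$ and of the left sides of (11), all restricted to $V^4$. Its frequencies therefore have the form

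$$\xi=\zeta'+\eta'^1+\eta'^2,\qquad\xi^{l1}=h_l\eta'^l,\qquad\xi^{l2}=h_l\vartheta'^l,\qquad\xi^{l3}=h_l^2\vartheta'^l,$$

where the primed vectors have components in $V^4$ and $\zeta'$ is supported on $I_j$. For these frequencies $Z_i=h_1h_2\zeta'_i$, so (9) holds.

Moreover, (10) is the integral of the character with frequencies $(\zeta',\eta',\vartheta')$ against a product measure. Its factors are $\iota_*b_j$ and two copies of the uniform probability measure on $\{(\iota(y),\iota(Q(y)))\}$. Both tests pass on the support of this measure. By linearity,

$$\sum_{\boldsymbol\xi}\hat\Phi_h(\boldsymbol\xi)\,d(\boldsymbol\xi,h)=\sum_j\langle\lambda_j,b_j\rangle=1. \tag{13}$$

Put $Y_{\alpha\beta}=(q/48)|\mathcal H|^{-2}\hat\Phi_h(\boldsymbol\xi)$ when $\alpha+\beta=(\boldsymbol\xi,h)$ with $h\in\mathcal H^2$, and $Y_{\alpha\beta}=0$ otherwise. Then $Y$ is supported on $\Omega_0$. Each eigenvalue of $Y$ has the form $(q/48)\,\mathbb E_h[\pm\Phi_h(\boldsymbol x)]$, so $\|Y\|_2\le1$ by (12). By (13), $\langle Y,C\rangle=nq/48=aN/48$. ∎

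### 3.5. Removing the Missing Entries

We now conjugate by block diagonal orthogonal matrices. This preserves singular values but changes the $\ell_1$-cost of each entry.

**Theorem 11.** *There are an absolute constant $c>0$ and a logarithmic-space reduction that maps $\sigma$ to a matrix $D\in\mathbb Z^{p\times p}$, with entries bounded by $p^{O(1)}$, and a positive integer $v$, with the following property. Let $\tau=1/\sqrt p$, let all entries be observed, and let $0\le\delta\le p$ and $0<\mu\le p$. Write $\mathrm{opt}$ for the optimal value of any of (1)–(3).*

*(i) If $\sigma\in\mathcal L$, then $\mathrm{opt}\le v$. Indeed, $D=L+S$ with $\|L\|_*+\tau\|S\|_1\le v$, where $L$ has rank at most $p^{1-c}$ and $S$ has at most $p^{1-c}$ nonzero entries in each row and column.*

*(ii) If $\sigma\notin\mathcal L$, then $\mathrm{opt}>3p^cv$.*

*Consequently, approximating any of these optimal values within the factor $p^c$ is P-complete.*

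*Proof.* Take the instance of Lemma 10. Let it have $m_0=\Theta(\log N)$ predicates, each depending on at most $r=O(1)$ linear forms. Let $f_i(\gamma)$ be the indicator that predicate $i$ fails at $\gamma$, and put $f=\sum_if_i$.

Choose a constant $\varepsilon>0$ so small that $j=\lfloor\varepsilon m_0\rfloor$ satisfies

$$\sum_{i\le j}\binom{m_0}i2^{ri}\le\sqrt N. \tag{14}$$

Then choose a constant integer $e$ with $2^{e(j+1)}\ge n$. Take $e$ copies of the matrix in Lemma 3(i) for each predicate. Their direct sum $M(\gamma)$ has order $d=O(\log N)$, is affine in $\gamma$, and has rank $d-ef(\gamma)$.

For an $n\times n$ matrix $X$, define

$$\mathcal T(X)=\big(X_{\alpha\beta}\,U_{M(\alpha+\beta)}\big)_{\alpha,\beta}\otimes\frac{\mathbf 1\mathbf 1^\top}{n},\qquad\mathbf 1\in\mathbb R^n.$$

Its order is $p=n^24^d\le N^{O(1)}$, and so $\tau=2^{-d}/n$. Since $U_{M(\alpha+\beta)}=U_{M(\alpha)}U_{M(\beta)+M(0)}$, the first factor is $X\otimes I$ multiplied on both sides by orthogonal matrices. Together with Lemma 3(ii), this gives

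$$\begin{gathered}\|\mathcal TX\|_*=4^d\|X\|_*,\qquad\|\mathcal TX\|_2=\|X\|_2,\qquad\langle\mathcal TX,\mathcal TY\rangle=4^d\langle X,Y\rangle,\\ \tau\|\mathcal TX\|_1=4^d\sum_{\alpha,\beta}2^{-ef(\alpha+\beta)}|X_{\alpha\beta}|.\end{gathered} \tag{15}$$

Set $D=\mathcal TC$ and $v=2\cdot4^da\sqrt N$.

Suppose $\sigma\in\mathcal L$, and let $L_0$ be the completion from Lemma 10(i). By (15), entries where many predicates fail are cheap for the sparse part. To deal with entries where only a few fail, put

$$P=\sum_{|I|\le j}(-1)^{|I|}\prod_{i\in I}f_i,\qquad(L_1)_{\alpha\beta}=P(\alpha+\beta)(L_0)_{\alpha\beta},\qquad S_1=C-L_1 .$$

Each $f_i$ is a combination of at most $2^r$ characters with coefficients of modulus at most one. Entrywise multiplication by a character of $\alpha+\beta$ only changes the signs of rows and columns. Hence (14) gives $\|L_1\|_*\le a\sqrt N$.

Also, $P=1$ where $f=0$, and $P=0$ where $1\le f\le j$. Thus $S_1$ vanishes where $f\le j$ and equals $-L_1$ elsewhere. By (15) and the choice of $e$,

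$$\tau\|\mathcal TS_1\|_1\le4^d\,\frac{\|L_1\|_1}{n}\le4^d\|L_1\|_* .$$

The decomposition $D=\mathcal TL_1+\mathcal TS_1$ therefore has objective value at most $v$. Its first part has rank at most $n4^d=p/n$. Its second part has at most $n^24^{d-e(j+1)}\le p/n^2$ nonzero entries in each row and column.

Suppose $\sigma\notin\mathcal L$, and take $Y$ from Lemma 10(ii). Its entries have modulus at most one, and $M$ has full rank on its support. Hence

$$\|\mathcal TY\|_2\le1,\qquad\|\mathcal TY\|_\infty\le\tau,\qquad\langle\mathcal TY,D\rangle=v\sqrt N/96 .$$

Multiply $D$ and $v$ by a polynomially bounded power of two, so that both are integral and $v\ge p^2$. Lemma 1 gives $\mathrm{opt}\le v$ in the first case and $\mathrm{opt}\ge(\sqrt N/96-1)v$ in the second. Since $N\le n\le p\le N^{O(1)}$, statements (i) and (ii) hold for a small $c>0$.

Every entry of $D$ is obtained by summing over indices of $O(\log N)$ bits, so the reduction uses logarithmic space. Finally, the optimal values can be approximated in polynomial time by the ellipsoid method. ∎

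## 4. Consequences for Fully Parallel Splitting Methods

Call an iterative method *parallelizable* if it stores polynomially many bits and if its initialization and each iteration are computable in NC. Matrix products, linear systems, characteristic polynomials and approximate eigenvalues of symmetric matrices are computable in NC [24, 28, 29]. The definition therefore covers finite-precision implementations of PFPSM and of the methods in [4–6]. It also allows any relaxation factors, proximal terms, dynamic step sizes, momentum terms or Newton steps that are computable in NC.

**Corollary 12.** *Fix one of (1)–(3), with parameters as in Theorem 11. Suppose that a parallelizable method returns, for every integer matrix $D$ with the entry bound of that theorem, a feasible point with objective value at most $p^c\cdot\mathrm{opt}$ after at most $k(p)$ iterations.*

*(i) If $k(p)=(\log p)^{O(1)}$, then $\mathrm P=\mathrm{NC}$.*

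*(ii) If $k(p)=p^{o(1)}$, then every language in P can be decided on inputs of length $\nu$ in parallel time $\nu^{o(1)}$ with polynomially many processors.*

*Proof.* Reduce the given language to $\mathcal L$, apply Theorem 11 and run the method. Both reductions are in NC, and $p\le\nu^{O(1)}$. The objective value of the output can be evaluated within an additive error of one in NC, by approximating the roots of the characteristic polynomial of $L^\top L$ [28, 29]. Comparing the result with $2p^cv$ decides membership. The total parallel time is $(k(p)+1)(\log\nu)^{O(1)}$. ∎

**Corollary 13.** *For some constant $c'>0$, it is P-hard to approximate within $n^{c'}$ the least nuclear norm of a completion of a partially specified $n\times n$ matrix.*

*Proof.* In case (ii) of Lemma 10, every completion $L$ satisfies $\|L\|_*\ge\langle Y,L\rangle=aN/48$. In case (i), some completion has nuclear norm at most $a$. ∎

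*Remark 14.* A polynomial factor is the largest order of hardness possible for (1). Every decomposition satisfies

$$\|D\|_*\le\|L\|_*+\|S\|_1\le\sqrt p\,(\|L\|_*+\tau\|S\|_1),$$

so the pair $(D,0)$ is always a $\sqrt p$-approximation. Our exponent $c$ is far smaller than $1/2$.

*Remark 15.* The instances in Theorem 11(i) have a low-rank plus sparse decomposition, but we do not claim that they satisfy the recovery hypotheses of [1, 8]. The theorem is consistent with fast convergence under those hypotheses and with the experiments in [7].

## 5. Conclusion

We have shown that SPCP is P-complete to approximate within a fixed polynomial factor, even with full observation and the standard weight. Unless every problem in P can be solved in subpolynomial parallel time, no parallelizable method has a subpolynomial worst-case iteration count at this accuracy. Tuning the parameters of a splitting method cannot remove this obstacle, so dimension-free guarantees of relative accuracy need assumptions on the data.

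Two questions remain. The first is the exact exponent in $(0,1/2]$ at which parallel approximation of (1) becomes possible, assuming $\mathrm P\ne\mathrm{NC}$. The second is how weak the assumptions on $D$ can be while still allowing polylogarithmically many iterations.
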